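# Optimal Consumption with Reference to Past Spending Maximum under Portfolio Constraints and Regime Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve an infinite-horizon consumption problem in which utility depends on the consumption rate and its running maximum, and the market is incomplete. The coefficients follow an unhedgeable finite-state Markov chain, portfolio proportions lie in closed convex sets, and borrowing may cost more than lending. We assume a positive discount rate, a positive risk premium whenever a riskless position is allowed, and a utility from a class of smooth, negative, jointly concave functions that contains the exponential preference of Deng, Li, Pham and Yu. The dual transform no longer linearizes the Hamilton–Jacobi–Bellman (HJB) variational inequality. We prove nevertheless that the value function is a classical solution, that the free boundary in each regime is a monotone, locally Lipschitz function of wealth, and that there is a unique optimal strategy, of threshold feedback form. In the Black–Scholes case we obtain a closed-form solution, with a corrected threshold for raising the peak.

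## 1 Introduction

Since the work of Merton [13], a central aim of consumption theory has been to describe optimal decisions as functions of observable states. This is harder when preferences remember the past. One form of memory is the highest consumption rate enjoyed so far. It enters as a constraint in Dybvig [6] and Arun [1], and as an argument of the utility in Guasoni et al. [7].

Deng et al. [5] consider the exponential utility of $c_t-\lambda H_t$, where $c\ge0$ is consumption and $H$ is its running maximum. Their main theorem concerns a Black–Scholes market whose interest rate equals the discount rate. It describes consumption by wealth thresholds: as wealth grows, the investor consumes nothing, then less than the peak, then the peak, and finally sets a new peak. Li et al. [11] and Liang et al. [12] treat related preferences. Kim and Wong [9] recently showed that the rule used in [5, 7, 11] for raising the peak is myopic and suboptimal. They solve the Black–Scholes problem for a broad class of utilities by dual singular control. Jeon [8] solves a model with two spending standards by a similar method.

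All these solutions use a complete, frictionless market, where the dual equation is linear. A leverage limit, a borrowing spread or an unhedgeable change of regime destroys this linearity. It is then unclear whether the value function is smooth, and even whether the peak is raised at a single wealth threshold.

The contribution of this paper is a verification theorem that allows all three features together. It holds for every positive discount rate, under a risk premium condition (Assumption 2.1) and for a class of negative concave utilities (Assumption 2.2). The optimal peak is
$$H_t^*=h\vee\sup_{s\le t}\ell_{I_s}(X_s^*),$$
where $I$ is the regime, $X^*$ is the optimal wealth, and each $\ell_i$ is nondecreasing and locally Lipschitz on $(0,\infty)$. Thus the threshold structure proposed in [5] survives, with two changes. The last threshold is never the myopic one, and a leverage limit can remove the zero-consumption region.

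Three arguments replace the explicit formulas. A one-sided integrability argument shows that the HJB equation cannot degenerate. A two-point maximum principle shows that the marginal value of wealth increases with the peak, which orders the regions. Finally, the dual operator is still concave, and a second difference in the peak variable turns this into a Lipschitz bound for the free boundary. That bound makes the feedback equation strongly solvable.

Section 2 sets out the model. Section 3 states the results and compares them with earlier work, and Section 4 gives examples. The proofs are in Section 5, apart from the dynamic programming principle, which is in Appendix A.

## 2 Market Model and Problem Formulation

Let $W$ be a $d$-dimensional Brownian motion, and let $I$ be an independent Markov chain on $\{1,\dots,m\}$ with generator $(q_{ij})$. We work on their canonical space with the augmented filtration. In regime $i$ the investor chooses a risk exposure $p\in K_i\subset\mathbb R^d$ and earns the expected return $g_i(p)$. Wealth follows
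$$dX_t=\big(X_tg_{I_t}(p_t)-c_t\big)dt+X_tp_t\cdot dW_t,\qquad X_0=x,\quad I_0=i.\tag{2.1}$$

**Assumption 2.1.** Each $K_i$ is nonempty, closed and convex, and $g_i:K_i\to\mathbb R$ is continuous and concave. If $0\in K_i$, then $\sup g_i>g_i(0)$.

For example, take $n$ stocks with drift $\mu_i$ and a volatility matrix $\sigma_i$ of rank $n$. Let the lending and borrowing rates be $r_i\le\bar r_i$, and restrict the proportions $\phi$ to a closed convex set, as in Cvitanić and Karatzas [4]. Then $p=\sigma_i^\top\phi$ and
$$g_i(p)=r_i+\phi\cdot(\mu_i-r_i\mathbf 1)-(\bar r_i-r_i)(\phi\cdot\mathbf 1-1)^+.$$
Prices are continuous, so changes of regime cannot be hedged. The market of [5] is the case $m=1$, $K_1=\mathbb R$, $g_1(p)=r+\kappa p$.

A progressively measurable pair $(p,c)$, with continuous wealth $X\ge0$ satisfying (2.1), is an *admissible strategy* if $p_t\in K_{I_t}$, the process $c\ge 0$ has locally bounded paths, and $\int_0^t(X^2|p|^2+X|g_I(p)|)ds<\infty$ for all $t$. Given $\rho>0$, the value function is
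$$u^i(x,h)=\sup_{(p,c)}\mathbb E\int_0^\infty e^{-\rho t}U(c_t,H_t)\,dt,\qquad H_t=h\vee\sup_{s\le t}c_s,\qquad x,h\ge0.\tag{2.2}$$
Write $\bar U(h)=U(h,h)$.

**Assumption 2.2.** The function $U$ is $C^2$ in a neighbourhood of $\{0\le c\le h\}$. On this set,
$$U<0,\qquad U_c>0,\qquad U_h<0,\qquad U_{ch}\ge0,$$
and $(-U)^\alpha$ is convex for some $\alpha\in(0,1)$. Moreover $\bar U(\infty)=0$.

It follows that $U$ is concave, $U_{cc}<0$, $\bar U''<0$ and $0<\bar U'(h)<U_c(h,h)$. The assumption holds for the preference of [5],
$$U(c,h)=-\tfrac1\beta e^{-\beta(c-\lambda h)},\qquad \beta>0,\quad 0<\lambda<1.\tag{2.3}$$
It also holds for utilities with power tails, such as $-(\sqrt{1+z^2}-z)^\gamma$ with $z=c-\lambda h$ and $\gamma>1$. Both assumptions are in force throughout.

## 3 Main Results

### 3.1 Solution of the HJB variational inequality

For $y>0$ and $R>0$, define
$$V(y,h)=\max_{0\le c\le h}\big(U(c,h)-cy\big),\qquad \Psi_i(R)=\max_{p\in K_i}\Big(g_i(p)-\frac R2|p|^2\Big).$$
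Denote the unique maximizers by $C(y,h)$ and $P_i(R)$. For $x,y>0>z$, put
$$F_i(x,y,z)=\max_{p\in K_i}\Big(xg_i(p)y+\frac12x^2|p|^2z\Big)=xy\,\Psi_i(-xz/y).$$
For a family $w=(w^i)$, let
$$\mathcal N^iw=F_i(x,w^i_x,w^i_{xx})+V(w_x^i,h)+\sum_jq_{ij}w^j-\rho w^i.$$
The HJB variational inequality is $\max\{\mathcal N^iw,\,w^i_h\}=0$ for every $i$.

**Definition 3.1.** A family $(w^i,\ell_i)_{i\le m}$ is a *regular solution* if the following hold.

1. The function $w^i$ is continuous and negative on $\mathbb R_+^2$, and $w^i(0,h)=U(0,h)/\rho$.
2. On $(0,\infty)\times\mathbb R_+$, the derivative $w_h^i$ is continuous, $w_x^i$ and $w_{xx}^i$ are locally Lipschitz, and $w_x^i>0>w^i_{xx}$.
3. The function $\ell_i:\mathbb R_+\to\mathbb R_+$ is continuous, nondecreasing and locally Lipschitz on $(0,\infty)$, with $\ell_i(0)=0$.
4. For $x>0$, we have $\mathcal N^iw=0>w_h^i$ if $h>\ell_i(x)$, and $\mathcal N^iw<0=w^i_h$ if $h<\ell_i(x)$.

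**Proposition 3.2.** *There is a regular solution with the following further properties.*

*(a) Each $w^i$ is jointly concave, and $w_x^i$ is nondecreasing in $h$.*

*(b) Each $\ell_i$ is strictly increasing on $\{\ell_i>0\}$ and tends to infinity. It therefore has a continuous, strictly increasing inverse $x^i_{\rm lavs}(h)$ for $h>0$.*

*(c) At $x=x^i_{\rm lavs}(h)$, $h>0$, we have $w_h^i=w^i_{xh}=0$ and*
$$w_x^i<\bar U'(h)+\sum_{j\ne i}q_{ij}w_h^j\le\bar U'(h).\tag{3.1}$$

Our main result identifies this solution and the optimal strategy.

**Theorem 3.3 (Verification Theorem).** *Let $\rho>0$, and let Assumptions 2.1 and 2.2 hold. There is exactly one regular solution $(w^i,\ell_i)$, and $w^i=u^i$. Define*
$$c^*(x,h,i)=C\big(u_x^i(x,h),h\big),\qquad p^*(x,h,i)=P_i\Big(-\frac{xu^i_{xx}(x,h)}{u^i_x(x,h)}\Big).\tag{3.2}$$
*For every $x>0$, $h\ge0$ and $i$, equation (2.1) with these feedback controls and with*
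$$H_t^*=h\vee\sup_{s\le t}\ell_{I_s}(X_s^*)\tag{3.3}$$
*has a unique strong solution $X^*$. If $X^*$ reaches zero, it stays there and consumption stops. The resulting strategy is admissible and optimal, and $H^*_t=h\vee\sup_{s\le t}c^*_s$.*

*Every optimal strategy has wealth $X^*$. Up to $dt\otimes d\mathbb P$-null sets, it has consumption $c^*$, and exposure $p^*$ on $\{X^*>0\}$.*

**Corollary 3.4.** *For $h>0$ there are thresholds $0\le x^i_{\rm zero}(h)<x^i_{\rm aggr}(h)<x^i_{\rm lavs}(h)$ such that optimal consumption in state $(x,h,i)$ equals*
$$\begin{cases}0,&x\le x^i_{\rm zero}(h),\\ \text{the root }c\in(0,h)\text{ of }U_c(c,h)=u_x^i(x,h),&x^i_{\rm zero}(h)<x<x^i_{\rm aggr}(h),\\ h,&x^i_{\rm aggr}(h)\le x\le x^i_{\rm lavs}(h),\\ \ell_i(x),\text{ which becomes the new peak},&x>x^i_{\rm lavs}(h).\end{cases}$$
*If $\sup g_i>\rho$, then $x^i_{\rm zero}(h)>0$. If $\sup g_j\le\rho$ for every $j$, then $x^i_{\rm zero}(h)=0$.*

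In the frictionless market the solution is explicit. We drop the regime index.

**Corollary 3.5.** *Let $m=1$, $K=\mathbb R$ and $g(p)=r+\kappa p$ with $r,\kappa>0$, and let $U$ be given by (2.3). Let $r_1>1$ and $r_2<0$ be the roots of $\frac{\kappa^2}2z(z-1)+(\rho-r)z-\rho=0$. Then*
$$b(h):=u_x(x_{\rm lavs}(h),h)=\theta(h)e^{-(1-\lambda)\beta h},$$
*where $\theta(h)$ is the unique root in $(0,1-\lambda)$ of*
$$\big(1-\lambda+\lambda e^{-(r_1-1)\beta h}\big)\theta^{r_1}-r_1\theta+(r_1-1)(1-\lambda)=0.\tag{3.4}$$
*Set $b^{-1}(t)=0$ for $t\ge b(0+)$. Then $u(x,h)=\inf_{y>0}(v(y,h)+xy)$, where*
$$v(y,h)=\frac{2y^{r_2}}{\kappa^2}\int_0^yt^{r_1-r_2-1}\int_t^\infty s^{-1-r_1}V\big(s,h\vee b^{-1}(t)\big)\,ds\,dt.\tag{3.5}$$

### 3.2 Comparison with Some Related Works

The setting of the main theorem of Deng et al. [5] is the case $\rho=r$ of Corollary 3.5. Their candidate satisfies $u_h=0$ and $u_x=\bar U'(h)$ on its free boundary, which amounts to $\theta=1-\lambda$. By (3.1), it cannot be the value function. Theorem 3.3 therefore extends the corrected form of their theorem.

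The discovery of this defect belongs to Kim and Wong [9]. We use their device of treating the peak as a separate control, and the integral equation behind (3.4) is their equation (3.10). Their exponential example imposes $c\ge\lambda H$, whereas [5] and the present paper impose only $c\ge0$. This accounts for the term depending on $h$ in (3.4). They also cover unbounded utilities, ratio preferences and zero discounting, which we do not. Our advance over [8, 9] is that the market need not be complete or frictionless.

For incomplete markets, Tanana [15] develops existence and duality under ratchet and drawdown constraints. Theorem 3.3 concerns a different question, namely smoothness and the optimal feedback rule. Deriving smoothness from concavity and viscosity inequalities follows Zariphopoulou [16], who treats time-separable utility. See also Chen and Qian [2] on regularity in concave singular control. Maximum principles involving several points are classical, as in Korevaar [10].

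## 4 Examples and Financial Implications

**Leverage limit and borrowing spread.** Take one stock with $\mu_i>r_i$ and $0\le\phi\le\bar\phi_i$, where $\bar\phi_i>0$. With $R=-xu^i_{xx}/u^i_x$, formula (3.2) gives
$$\phi^*=\bar\phi_i\wedge\max\Big\{\frac{\mu_i-\bar r_i}{\sigma_i^2R},\ 1\wedge\frac{\mu_i-r_i}{\sigma_i^2R}\Big\}.$$
With one regime and no borrowing, $\sup g=\mu$. A zero-consumption region then exists if and only if $\mu>\rho$. In the frictionless market it exists for every $\rho$.

**Changes of regime.** In [5] the peak can jump only at time zero. By (3.3), it also jumps at a switch to regime $j$ whenever $\ell_j(X_t^*)>H^*_{t-}$, although wealth is continuous. The sum in (3.1) is the marginal cost of carrying the peak into the other regimes.

**Size of the correction.** In Corollary 3.5, take $\rho=r=\kappa^2$ and $\lambda=1/2$. Then $r_1=2$ and
$$\theta(h)=\frac1{2+\sqrt{3-e^{-\beta h}}}\in(0.26,0.30),$$
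whereas the myopic rule gives $1/2$.

## 5 Proofs of Main Results

The letter $L$ denotes a positive constant that may change from line to line and may depend on the compact set under consideration.

### 5.1 Proof of Proposition 3.2

We first record elementary properties of the coefficients. Since $U_{cc}<0$, the function $C$ is locally Lipschitz. The function $V$ is $C^1$, convex in $y$ and concave in $h$, with
$$V_y=-C,\qquad V_h=U_h(C,h)+\big(U_c(h,h)-y\big)^+.\tag{5.1}$$
Hence $V_h$ is nonincreasing in $y$, and $V_h\le\bar U'(0)$. If $y\le U_c(h,h)$, then $V=\bar U(h)-hy$, and otherwise $V_h<0$. In particular, $V_h\ge0$ exactly when $y\le\bar U'(h)$.

By concavity, we may fix affine majorants $g_i(p)\le a_i+\vartheta_i\cdot p$.

**Lemma 5.1.** *The map $P_i$ is locally Lipschitz and never zero, and $\Psi_i'=-|P_i|^2/2$. If $0\notin K_i$, then $\Psi_i(\infty)=-\infty$. If $0\in K_i$, then $\Psi_i(\infty)=g_i(0)$ and, for some $\nu>0$,*
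$$\Psi_i(R)\ge g_i(0)+\frac{\nu}{R\vee1}.\tag{5.2}$$

*Proof.* The vector $RP_i(R)$ is a supergradient of $g_i$ on $K_i$ at $P_i(R)$. Monotonicity of supergradients gives
$$R|P_i(R)-P_i(R')|\le|R-R'|\,|P_i(R')|.$$
The envelope theorem gives $\Psi_i'$. Next, $\Psi_i(R)\le\Psi_i(1)-\frac{R-1}2|P_i(R)|^2$. This yields the limit when $0\notin K_i$. When $0\in K_i$, it yields $P_i(R)\to0$, and hence $\Psi_i(\infty)=g_i(0)$.

For (5.2), choose $\bar p$ with $g_i(\bar p)>g_i(0)$ and test with $t\bar p/(R\vee1)$ for a small fixed $t>0$. This also shows $P_i\ne0$. ∎

We now relax the problem. A *plan* is defined like an admissible strategy, with two changes. Wealth may be discarded at a locally integrable rate $\xi\ge0$. Also, $H$ may be any finite, adapted, right-continuous, nondecreasing process with $H_0\ge H_{0-}:=h$ and $c\le H$ a.e.

Let $J$ denote the expected utility of a plan, and let $w^i(x,h)$ be its supremum over plans. Each admissible strategy gives a plan with the same utility, by taking the right-continuous version of its peak. Thus $u^i\le w^i$.

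**Lemma 5.2.** *The function $w^i$ is continuous on $\mathbb R_+^2$, strictly increasing in $x$ and nonincreasing in $h$. The function $(-w^i)^\alpha$ is convex, so $w^i$ is concave. Moreover,*
$$\frac{U(0,h)}\rho=w^i(0,h)\le w^i(x,h)<0,\qquad w^i(\infty,h)=0,\qquad w^i(x,\infty)=-\infty.$$

*Proof.* Monotonicity in $h$ is immediate, and zero consumption gives the lower bound.

Given two plans, take a convex combination of their processes $(X,Xp,c,H)$. By concavity of $g_i$, this is a plan once the excess drift is added to $\xi$. Now $(-J)^\alpha$ is the norm of $(-U(c,H))^\alpha$ in $L^{1/\alpha}(e^{-\rho t}dt\otimes d\mathbb P)$. Minkowski's inequality therefore shows that $(-w^i)^\alpha$ is convex. Being concave and bounded below, $w^i(\cdot,h)$ is nondecreasing.

Let $dM=-M(a_I\,dt+\vartheta_I\cdot dW)$ with $M_0=1$. Itô's formula gives
$$M_tX_t+\int_0^tM\Big(c+\xi+X\big(a_I+\vartheta_I\cdot p-g_I(p)\big)\Big)ds=x+\int_0^tMX(p-\vartheta_I)\cdot dW.\tag{5.3}$$
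So $MX+\int Mc\,ds$ is a supermartingale. Consequently $\mathbb E\int_0^\infty Mc\,dt\le x$. Also, after the ruin time $\zeta=\inf\{t:X_t=0\}$, we have $X=0$ and $c=0$ a.e.

Let $\mathbf m=\rho e^{-\rho t}dt\otimes d\mathbb P$. For every plan and all $n,\varepsilon>0$,
$$\mathbf m(c>n)\le\mathbf m(e^{\rho t}M<\varepsilon)+\frac{\rho x}{n\varepsilon},\qquad \rho J\le\mathbf m(c\le n)\max_{0\le c\le n}U(c,h\vee c).$$
For fixed $x$, choose $n$ so that $\mathbf m(c\le n)\ge1/2$ for all plans. This proves $w^i<0$. It also proves $w^i(x,\infty)=-\infty$, because $U(n,\cdot)$ is concave and strictly decreasing.

Letting $x\downarrow0$ and then $n\downarrow0$ gives $w^i(0+,h)=U(0,h)/\rho$. Concavity and monotonicity give continuity in $h$, including at $h=0$. Separate continuity and monotonicity imply joint continuity.

Finally, fix exposures $p_j^0\in K_j$, and let $G$ be the wealth they generate from unit capital without consumption. Consuming at rate $n$ until ruin gives
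$$X_t=G_t\Big(x-n\int_0^tG_s^{-1}ds\Big),\qquad t\le\zeta.\tag{5.4}$$
Here $\zeta\to\infty$ a.s. as $x\to\infty$. Hence $w^i(\infty,h)\ge\bar U(n)/\rho$ for all $n\ge h$, so $w^i(\infty,h)=0$. A negative concave function with this limit is strictly increasing. ∎

Define
$$\ell_i(x)=\max\{k\ge0:w^i(x,k)=w^i(x,0)\}.$$
This function is finite and upper semicontinuous, with $\ell_i(0)=0$. By concavity, $w^i(x,\cdot)$ is strictly decreasing beyond $\ell_i(x)$. Put
$$\rho_i=\rho-q_{ii},\qquad S^i=\sum_{j\ne i}q_{ij}w^j,\qquad\Gamma^i(x,y,k)=V(y,k)+S^i(x,k).$$
By concavity and monotonicity, $w^i$ and $S^i$ are locally Lipschitz on $(0,\infty)\times\mathbb R_+$.

For fixed $h$, call $x>0$ a *regular point* if $w^i(\cdot,h)$ has a second-order Taylor expansion there. Almost every point is regular. At such points, convexity of $(-w^i)^\alpha$ gives
$$w^i_{xx}\le-(1-\alpha)\frac{(w_x^i)^2}{|w^i|}<0.\tag{5.5}$$

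**Lemma 5.3.** *(i) At every regular point,*
$$\rho_iw^i\ge F_i(x,w_x^i,w_{xx}^i)+\Gamma^i(x,w_x^i,h).$$

*(ii) Let a $C^2$ function $\varphi$ touch $w^i(\cdot,h)$ from above at $x_0>0$, with $y=\varphi'(x_0)$ and $z=\varphi''(x_0)<0$. Then*
$$\rho_iw^i(x_0,h)\le F_i(x_0,y,z)+\max_{h\le k\le h\vee\ell_i(x_0)}\Gamma^i(x_0,y,k).$$
*At regular points this also holds with $(y,z)=(w^i_x,w^i_{xx})$.*

*Proof.* For (i), touch from below with a parabola of second derivative $w^i_{xx}-\varepsilon$. Use constant $p$, constant $c\le h$ and $H\equiv h$ in (A.2), stopped on leaving a small interval or at time $t$. Apply Itô's formula, divide by $t$, and let $t\downarrow0$ and then $\varepsilon\downarrow0$. Maximizing over $(p,c)$ gives the claim.

For (ii), note that $y>0$, since it is a supergradient. Adding a quartic, we may assume $\varphi(x)\ge w^i(x,h)+(x-x_0)^4$ near $x_0$. If the inequality fails, there are $\varepsilon>0$, $k_1>h\vee\ell_i(x_0)$ and a compact interval $O$ centred at $x_0$ on which $\varphi'>0>\varphi''$ and
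$$F_i(x,\varphi',\varphi'')+\Gamma^i(x,\varphi',k)-\rho_i\varphi\le-\varepsilon+\bar U'(0)(k-k_1)^+\qquad(k\ge h).$$
Since $w^i(x_0,k_1)<w^i(x_0,h)$, concavity gives $\eta>0$ such that, after shrinking $O$,
$$w^i(x,k)\le\varphi(x)-(x-x_0)^4-\eta(k-k_1)^+\qquad(x\in O,\ k\ge h).$$

Choose $t_0>0$ with $\bar U'(0)t_0\le\eta e^{-\rho_it_0}$. Let $\tau$ be the minimum of $t_0$ and the hitting time of $\partial O$. By Itô's formula and the monotonicity of $H$, the payoff in (A.2) is at most
$$\varphi(x_0)+N_\tau-\varepsilon\int_0^\tau e^{-\rho_it}dt-e^{-\rho_i\tau}(X_\tau-x_0)^4,$$
where $N$ is the local martingale part of $e^{-\rho_it}\varphi(X_t)$. Up to $\tau$, this last process is bounded and its drift is bounded above. Hence $N$ is bounded below there, and $\mathbb EN_\tau\le0$. The two subtracted terms have a sum bounded below by a positive constant that does not depend on the plan. This contradicts (A.2).

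At a regular point, use $z=w_{xx}^i+\varepsilon$ and let $\varepsilon\downarrow0$. ∎

The next lemma excludes degeneracy, even though a riskless position may be available.

**Lemma 5.4.** *The derivative $w_x^i$ exists and is continuous on $(0,\infty)\times\mathbb R_+$, and it is locally Lipschitz in $x$. For each compact rectangle in this set there is $\Lambda$ such that*
$$1/\Lambda\le-w^i_{xx}\le\Lambda\qquad\text{for every }h\text{ and a.e. }x.\tag{5.6}$$

*Proof. Step 1.* We claim that for $x_0>0$, $k\ge0$ and every supergradient $y_0$ of $w^i(\cdot,k)$ at $x_0$,
$$\frac{\rho_iw^i(x_0,k)-\Gamma^i(x_0,y_0,k)}{x_0y_0}>\Psi_i(\infty).\tag{5.7}$$
Only the case $0\in K_i$ needs proof. Set
$$Q(x,y)=\rho_iw^i(x,k)-\Gamma^i(x,y,k)-g_i(0)xy,$$
and suppose $Q(x_0,y_0)\le0$. At regular points $x$ near $x_0$, with $y=w^i_x(x,k)$, convexity of $V$ in $y$ gives
$$Q(x,y)\le L|x-x_0|+\big(C(y_0,k)-g_i(0)x_0\big)(y-y_0).$$
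We have $y\ge y_0$ to the left of $x_0$ and $y\le y_0$ to the right. The last term is therefore nonpositive throughout one side of $x_0$.

On that side, Lemma 5.3(i) and (5.2) give
$$\frac{\nu xy}{R\vee1}\le Q(x,y)\le L|x-x_0|,\qquad R=-\frac{xw^i_{xx}}y.$$
Hence $-w^i_{xx}\ge1/(L|x-x_0|)$ a.e. in a one-sided neighbourhood of $x_0$. This is impossible, since the second derivative of a concave function is locally integrable.

*Step 2.* Fix a rectangle $[x_*,x^*]\times[0,h^*]$, and let $\bar k\ge h^*$ bound $\ell_i$ on $[x_*,x^*]$. The triples $(x_0,y_0,k)$ of Step 1 with $x_0\in[x_*,x^*]$ and $k\le\bar k$ form a compact set on which $y_0>0$. On this set, the left side of (5.7) is therefore at least $\Psi_i(R_1)$ for some finite $R_1$.

A test function in Lemma 5.3(ii) also touches $w^i(\cdot,k)$ from above for each $k\in[h,h\vee\ell_i(x_0)]$. That lemma then gives $-x_0z/y\le R_1$. So $z\ge-\Lambda$, uniformly on the rectangle.

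It follows that $w^i(x,h)+\Lambda x^2/2$ is convex in $x$, since otherwise a strictly concave parabola would touch it from above at an interior point. Together with concavity and (5.5), this proves the Lipschitz property and (5.6). Joint continuity of $w_x^i$ follows from continuity of $w^i$ and concavity. ∎

For $k\le\ell_i(x)$, the function $w^i(\cdot,k)$ touches $w^i(\cdot,0)$ from below at $x$. Thus $w^i_x(x,k)=w^i_x(x,0)$, a fact we use repeatedly.

**Lemma 5.5.** *(i) Suppose $\ell_i(x)>0$, and let $y=w^i_x(x,0)$. Then $y\le\bar U'(\ell_i(x))$, and $\Gamma^i(x,y,\cdot)$ is strictly increasing on $[0,\ell_i(x)]$.*

*(ii) The derivative $w_x^i$ is nondecreasing in $h$, and $\ell_i$ is nondecreasing.*

*(iii) For every $h$ and a.e. $x$,*
$$\rho_iw^i=F_i(x,w^i_x,w^i_{xx})+\Gamma^i\big(x,w_x^i,h\vee\ell_i(x)\big).\tag{5.8}$$

*(iv) $\ell_i(\infty)=\infty$.*

*Proof.* We start with a comparison. Let $h,k\ge0$ be arbitrary, and suppose $\delta=w^i(\cdot,k)-w^i(\cdot,h)$ has a local maximum at $x>0$. Let $y$ be the common derivative of the two functions there. If $k\ge\ell_i(x)$, then
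$$\rho_i\delta(x)\le\Gamma^i(x,y,k)-\Gamma^i(x,y,h).\tag{5.9}$$
Indeed, there are points $x_n\to x$, regular for both functions, with $\limsup\delta''(x_n)\le0$. Otherwise $\delta$, whose derivative is Lipschitz, would be strictly convex near $x$. At $x_n$, apply Lemma 5.3(ii) to $k$ and Lemma 5.3(i) to $h$, and subtract. Pass to the limit using (5.6), the monotonicity of $F_i$ in $z$, and the upper semicontinuity of $\ell_i$.

(i) Apply (5.9) with $h<k=\ell_i(x)$. The concave function $\Gamma^i(x,y,\cdot)$ attains its maximum on $[0,k]$ at $k$, so it is nondecreasing there. Since $S^i$ is nonincreasing in the peak, $V_h(y,k)\ge0$, that is, $y\le\bar U'(k)$. Hence $V(y,a)=\bar U(a)-ay$ for $a\le k$. Strict concavity of $\bar U$ makes the monotonicity strict.

(ii) Fix $k>0$ and put $\delta_h^i=w^i(\cdot,k)-w^i(\cdot,h)\le0$ for $h\le k$. These functions are jointly continuous in $(h,x)\in[0,k]\times[0,\infty]$ and vanish at $x=\infty$. Suppose that
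$$\omega:=\max_{i,\ h\le k,\ x\le x'}\big(\delta_h^i(x)-\delta_h^i(x')\big)>0.$$
At a maximizer, $\delta_h^i(x')<0$, so $x<x'<\infty$ and $\ell_i(x')<k$. Replacing $h$ by $h\vee\ell_i(x')$ leaves $\delta_h^i(x')$ unchanged and does not decrease $\delta^i_h(x)$. We may therefore assume $h\ge\ell_i(x')$.

The point $x'$ is a local minimum of $\delta^i_h$. Inequality (5.9), with $h$ and $k$ exchanged, gives
$$\rho_i\delta_h^i(x')\ge\Gamma^i(x',y',k)-\Gamma^i(x',y',h),\qquad y'=w_x^i(x',h).$$
At $x$, inequality (5.9) holds with some $y\ge y'$. If $x>0$ and $k\ge\ell_i(x)$, this was proved above. If $k<\ell_i(x)$, it follows from (i), because $\delta_h^i(x)=0$. If $x=0$, it is an equality for large $y$, because then $V(y,\cdot)=U(0,\cdot)=\rho w^j(0,\cdot)$ on $[0,k]$.

Subtracting, and using that $V_h$ is nonincreasing in $y$, we get
$$\rho_i\omega\le\sum_{j\ne i}q_{ij}\big(\delta_h^j(x)-\delta_h^j(x')\big)\le(\rho_i-\rho)\omega,$$
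a contradiction. So each $\delta^i_h$ is nondecreasing, which is the first claim. Taking $h=0$ gives the second.

(iii) Lemma 5.3(ii) and part (i) give "$\le$". Lemma 5.3(i) gives "$\ge$" where $h\ge\ell_i(x)$. For rational $k>h$, the functions $w^i(\cdot,k)$ and $w^i(\cdot,h)$ agree on $\{\ell_i\ge k\}$, which is empty or a half-line. Apply Lemma 5.3(i) to $k$ on its interior, and let $k\uparrow\ell_i(x)$.

(iv) Suppose $\ell_i\le h$ everywhere. Since $w^i(\cdot,h)$ is bounded and concave, $xw_x^i\to0$ as $x\to\infty$. With $R=-xw^i_{xx}/w^i_x$, equation (5.8) gives $xw^i_x\Psi_i(R)\to-\bar U(h)>0$. Thus $R<1$ for a.e. large $x$. The positive function $xw^i_x$ is then eventually increasing, a contradiction. ∎

**Lemma 5.6.** *The function $\ell_i$ is locally Lipschitz on $(0,\infty)$.*

*Proof.* We drop the index $i$, except in $\rho_i$. Fix $0<x_*\le x_1<x_2\le x^*$ with $k_1:=\ell(x_1)<k_2:=\ell(x_2)$. Put
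$$k_0=\frac{k_1+k_2}2,\qquad\eta=k_2-k_1,\qquad b_1=w_x(x_1,0),\qquad b_2=w_x(x_2,0).$$
All constants will depend only on the rectangle $[x_*/2,x^*]\times[0,\ell(x^*)]$. Since $0<b_1-b_2\le\Lambda(x_2-x_1)$, it suffices to bound $\eta$ by a multiple of $b_1-b_2$.

Let $\varepsilon>0$ be a small constant, chosen below. If $b_1-b_2\ge\varepsilon$, the bound is immediate. Assume the opposite, and let $Y=[b_2,b_1+\varepsilon]$.

*Step 1: the dual equations.* For $n=0,1,2$, let $v_n(y)=\sup_x(w(x,k_n)-xy)$ and $X_n=-v_n'$. We have $w_x(x_2,k_n)=b_2$. By Lemma 5.5(ii) and (5.6), we also have $w_x(x_*/2,k_n)\ge b_1+x_*/(2\Lambda)$. For small $\varepsilon$, it follows that on $Y$
$$x_*/2\le X_n\le x_2,\qquad 1/\Lambda\le v_n''\le\Lambda\quad\text{a.e.},$$
and that $X_n$ is bi-Lipschitz. Equation (5.8) becomes
$$\rho_iv_n=\tilde F(y,X_n,v_n'')+V(y,\hat k_n)+S(X_n,\hat k_n)\quad\text{a.e. on }Y,\tag{5.10}$$
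where $\hat k_n=k_n\vee\ell(X_n)\in[k_1,k_2]$ and
$$\tilde F(y,x,\gamma)=\max_{\pi\in xK}\Big(xy\,g(\pi/x)-\frac{|\pi|^2}{2\gamma}\Big)-\rho_ixy.$$
The maximand is jointly concave in $(x,\pi,\gamma)$ on a convex set, so $\tilde F$ is concave in $(x,\gamma)$. By Lemma 5.1, it is $C^1$ with $\tilde F_\gamma>0$.

For $y>b_1$ we have $\hat k_n=k_n$. Otherwise $\ell(X_n)>k_n$, so $w_x(X_n,0)=y>b_1$. This forces $X_n<x_1$ and $\ell(X_n)\le k_1$, a contradiction.

Moreover, Lemma 5.5(i) gives $y\le\bar U'(k_2)+2\varepsilon$ on $Y$. If $2\varepsilon\le\min_{k\le\ell(x^*)}|U_h(k,k)|$, then $y\le U_c(k_n,k_n)$, and so $V(y,k_n)=\bar U(k_n)-k_ny$.

*Step 2: a second difference.* Let $D=v_0-(v_1+v_2)/2$. Joint concavity of $w$ gives $D\ge0$, and $D(b_2)=D'(b_2)=0$.

Subtract the average of (5.10) for $n=1,2$ from (5.10) for $n=0$. Use bars for averages over $n=1,2$. Concavity of $\tilde F$ and $S$ yields
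$$\begin{aligned}\rho_iD\ge{}&\tilde F(y,X_0,v_0'')-\tilde F(y,\bar X,\bar v'')+S(X_0,\hat k_0)-S\Big(\bar X,\frac{\hat k_1+\hat k_2}2\Big)\\&+V(y,\hat k_0)-\frac{V(y,\hat k_1)+V(y,\hat k_2)}2.\end{aligned}$$
Here $X_0-\bar X=-D'$ and $v_0''-\bar v''=D''$. For $y<b_1$, the peak arguments differ by at most $\eta$. For $y>b_1$, the two peak arguments of $S$ coincide, and the second line is at least $\eta^2/L$ because $\bar U''<0$. Since $\tilde F_\gamma$ is bounded above and away from zero, we obtain
$$D''\le L(D+|D'|)+L\eta\,\mathbf 1_{\{y<b_1\}}-\frac{\eta^2}L\mathbf 1_{\{y>b_1\}},$$
with $L$ independent of $\varepsilon$.

Regard $D''-L(\operatorname{sgn}D')D'-LD$ as a linear operator with bounded coefficients applied to $D$. Let $\mathcal G(\cdot,t)$ solve its homogeneous equation with value $0$ and slope $1$ at $t$. For $\varepsilon$ small in terms of $L$,
$$\tfrac12(y-t)\le\mathcal G(y,t)\le2(y-t)\qquad(t\le y\text{ in }Y).$$
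Variation of constants gives
$$0\le D(b_1+\varepsilon)\le4\varepsilon L\eta(b_1-b_2)-\frac{\varepsilon^2\eta^2}{4L}.$$
Hence $\eta\le16L^2(b_1-b_2)/\varepsilon$. ∎

*Proof of Proposition 3.2.* Part (a) and conditions 1 and 3 of Definition 3.1 are now proved. Continuity of $\ell_i$ at zero follows from upper semicontinuity.

*Step 1: regularity in wealth.* Equation (5.8) can be written
$$w^i_{xx}=-\frac{w_x^i}x\,\Psi_i^{-1}\bigg(\frac{\rho_iw^i-\Gamma^i(x,w^i_x,h\vee\ell_i(x))}{xw_x^i}\bigg).\tag{5.11}$$
The argument of $\Psi_i^{-1}$ is continuous. By (5.6), it stays locally in a compact interval on which $\Psi_i^{-1}$ is $C^1$. Hence $w^i_{xx}$ is continuous, and (5.8) holds everywhere. By Lemma 5.5(i), $\mathcal N^iw$ is zero for $h\ge\ell_i(x)$ and negative otherwise.

Let $\delta=(w^i(\cdot,k)-w^i(\cdot,h))/(k-h)$. On compact rectangles $|\delta|\le L$, and (5.11) gives $|\delta''|\le L(1+|\delta'|)$. The mean value theorem bounds $\delta'$ at one point, and Gronwall's lemma then bounds $\delta'$ and $\delta''$ everywhere. So $w^i_x$ is locally Lipschitz in $(x,h)$. By (5.11), so is $w^i_{xx}$.

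*Step 2: regularity in the peak.* Fix $h$. Let $\psi^i_\pm(x)$ be the one-sided derivatives of $w^i(x,\cdot)$ at $h$, with only the right derivative considered when $h=0$. Put
$$f_\pm^i=V_h(w^i_x,h)+\sum_{j\ne i}q_{ij}\psi^j_\pm,$$
$$\mathcal L^i=\tfrac12x^2|P_i|^2\partial_{xx}+\big(xg_i(P_i)-C(w^i_x,h\vee\ell_i)\big)\partial_x,$$
where $P_i$ is evaluated at $-xw_{xx}^i/w_x^i$.

By Step 1, the difference quotients converge to $\psi^i_\pm$ in $C^1_{\rm loc}$, with locally bounded second derivatives. Taking difference quotients in (5.8) and passing to the limit gives, a.e.,
$$(\mathcal L^i-\rho_i)\psi_+^i+\mathbf 1_{\{\ell_i\le h\}}f^i_+=0,\qquad(\mathcal L^i-\rho_i)\psi_-^i+\mathbf 1_{\{\ell_i<h\}}f^i_-=0.\tag{5.12}$$
By Lemma 5.5(i), $f^i_-\ge0$ on $\{\ell_i\ge h\}$.

Let $h>0$ and $\chi^i=\psi_-^i-\psi_+^i\ge0$. This function vanishes where $\ell_i>h$, and hence for large $x$. It tends to zero as $x\downarrow0$, because the concave functions $w^i(x,\cdot)$ converge to the differentiable function $U(0,\cdot)/\rho$.

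Suppose $\chi^i(x)$ has a positive maximum over $(i,x)$. Near the maximizer we have $\ell_i\le h$, so (5.12) gives
$$\mathcal L^i\chi^i\ge\rho_i\chi^i-\sum_{j\ne i}q_{ij}\chi^j.$$
At the maximizer, the right side is positive and $(\chi^i)'=0$. So $(\chi^i)''>0$ a.e. nearby, which is impossible.

Thus $w^i_h$ exists. It is separately continuous and monotone, hence continuous. Conditions 2 and 4 of Definition 3.1 follow. We also obtain $w^i_{xh}=(\psi^i)'$, where the signs $\pm$ are now dropped.

*Step 3: the free boundary.* Let $h>0$. By Lemma 5.5(ii) and (5.1), $f^i$ is nondecreasing in $x$. On $\{\ell_i\ge h\}$ it equals
$$\bar U'(h)-w_x^i+\sum_{j\ne i}q_{ij}\psi^j,$$
which is strictly increasing. If $\ell_i=h$ on an interval, then $\psi^i=0$ there, and the first equation in (5.12) gives $f^i=0$ there. This contradiction proves (b).

Put $\bar x=x^i_{\rm lavs}(h)$. The $C^1$ function $\psi^i$ is negative on $(0,\bar x)$ and zero afterwards, so $(\psi^i)'(\bar x)=0$. If $f^i(\bar x)\le0$, then $(\mathcal L^i-\rho_i)\psi^i\ge0$ on $(0,\bar x)$. Hopf's boundary lemma would then give $(\psi^i)'(\bar x)>0$. Hence $f^i(\bar x)>0$, which is (3.1). ∎

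### 5.2 Proofs of Theorem 3.3 and Corollaries 3.4 and 3.5

*Proof of Theorem 3.3.* Let $(\tilde w^i,\tilde\ell_i)$ be any regular solution, and use it to define the feedback rules (3.2)–(3.3).

*Step 1: the feedback plan.* The functions $c^*$, $p^*$ and $g_i(p^*)$ are locally Lipschitz. For the last one, use $g_i(P_i(R))=\Psi_i(R)+R|P_i(R)|^2/2$. On paths with values in $[1/n,n]$, formula (3.3) is Lipschitz in the supremum norm.

Equations with adapted, nonanticipating coefficients that are Lipschitz in this norm have unique strong solutions (Protter [14, Chapter V, Theorem 7]). By truncation, we obtain a unique solution up to the limit $\zeta$ of the exit times from $(1/n,n)$.

The right side of (5.3) is a nonnegative continuous local martingale on $[0,\zeta)$. It therefore converges and has finite quadratic variation. On $\{\zeta<\infty\}$, it follows that $X$ has a finite limit, which must be zero, and that $\int_0^\zeta(X^2|p|^2+X|g_I(p)|)dt<\infty$. Setting $X=c=0$ afterwards gives a plan.

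*Step 2: a decomposition.* For any plan, Itô's formula gives, before ruin,
$$e^{-\rho t}\tilde w^{I_t}(X_t,H_t)+\int_0^te^{-\rho s}U(c_s,H_s)ds=\tilde w^i(x,h)+N_t-\int_0^te^{-\rho s}\Delta_sds-A_t.\tag{5.13}$$
Here $N$ collects the Brownian integral and the compensated jumps of $I$. The other terms are
$$\Delta=-\mathcal N^I\tilde w+\Big[F_I-Xg_I(p)\tilde w_x-\tfrac12X^2|p|^2\tilde w_{xx}\Big]+\big[V-U+c\tilde w_x\big]+\xi\tilde w_x,$$
$$A_t=-\int_0^te^{-\rho s}\tilde w_h\,dH^{\rm cont}_s-\sum_{0\le s\le t}e^{-\rho s}\big(\tilde w^{I_s}(X_s,H_s)-\tilde w^{I_s}(X_s,H_{s-})\big).$$
Each of the four terms of $\Delta$ is nonnegative, and $A$ is nonnegative and nondecreasing.

Let $\tau_n$ be the minimum of $n$ and the first time that $X\notin(1/n,n)$, $H\ge n$ or $\int_0^t|p|^2ds\ge n$. Then $N^{\tau_n}$ is a martingale, and $\tau_n$ increases to the ruin time $\zeta$.

*Step 3: $\tilde w=w$.* For the feedback plan, $\Delta=0$. Also $A=0$, since $H$ rises only up to the current level $\tilde\ell_I(X)$. Take expectations in (5.13) at $\tau_n$. The left side is nonpositive. Its upper limit is at most $\int_0^\infty e^{-\rho t}U\,dt$, by the boundary condition on $\{\zeta<\infty\}$ and by $\tilde w<0$ on $\{\zeta=\infty\}$. Fatou's lemma gives
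$$\tilde w^i(x,h)\le J(\text{feedback plan})\le w^i(x,h).$$

Conversely, consider a plan with bounded $H$. Since $U(0,H)/\rho\le\tilde w<0$, dominated convergence in (5.13) gives $J\le\tilde w^i(x,h)$. For a general plan and $n\ge h$, replace $(c,H)$ by $(c\wedge n,H\wedge n)$ and discard the saving. We have
$$U(c\wedge n,H\wedge n)\ge U(c,H)+\bar U(n),$$
so $J+\bar U(n)/\rho\le\tilde w^i(x,h)$. Letting $n\to\infty$ gives $w\le\tilde w$.

Thus $\tilde w=w$, and condition 4 of Definition 3.1 gives $\tilde\ell=\ell$. In particular, the feedback plan is optimal.

*Step 4: $w=u$.* The feedback plan discards nothing, and $c^*\le H^*$. If $H_t^*>h$, the supremum in (3.3) is a value or a left limit of $\ell_I(X^*)$ at some $s\le t$. By Lemma 5.5(i), the corresponding value or left limit of $c^*$ equals $H^*_t$. So $H^*_t=h\vee\sup_{s\le t}c^*_s$. The plan is therefore an admissible strategy, and $w=u$.

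*Step 5: uniqueness of the strategy.* For an optimal plan, both inequalities in (A.1) are equalities. Hence (5.13) gives $\Delta=0$ a.e. and $A=0$ before ruin.

The first identity forces $\xi=0$, the feedback relations (3.2), and $H\ge\ell_I(X)$ a.e. By right-continuity, $H_t\ge\hat H_t:=h\vee\sup_{s\le t}\ell_{I_s}(X_s)$. If $H_t>\hat H_t$, then $H$ has crossed the levels in $(\hat H_t,H_t]$ at states where $w_h<0$. This would give $A_t>0$. So (3.3) holds before ruin, and Step 1 gives $X=X^*$. ∎

*Proof of Corollary 3.4.* Put $y_i=u^i_x(0+,h)\in(0,\infty]$. Use (5.4) with $0<n\le h$. As $x\downarrow0$, we have $n\zeta/x\to1$ a.s. Fatou's lemma gives $y_i\ge(U(n,h)-U(0,h))/n$, and hence $y_i\ge U_c(0,h)$.

The function $u_x^i(\cdot,h)$ is continuous and strictly decreasing. By (3.1),
$$y_i\ge U_c(0,h)>U_c(h,h)>\bar U'(h)>u^i_x(x^i_{\rm lavs}(h),h).$$
Define $x^i_{\rm zero}(h)$ and $x^i_{\rm aggr}(h)$ as the points where $u_x^i$ equals $U_c(0,h)$ and $U_c(h,h)$, respectively. The first is zero exactly when $y_i=U_c(0,h)$. The formula for consumption now follows from (3.2)–(3.3).

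Suppose $\sup g_i>\rho$, and choose $p_i^0$ with $g_i(p^0_i)>\rho$. Then $\mathbb E[e^{-\rho T}G_T]>1$ for small $T>0$. Consuming nothing until $T$, we obtain from (A.1) and Fatou's lemma
$$y_i\ge\mathbb E[e^{-\rho T}G_T]\min_jy_j>U_c(0,h).\tag{5.14}$$

If all $g_j\le\rho$, we may take $M_t=e^{-\rho t}$ in (5.3). Concavity and $U_h<0$ give $U(c,H)\le U(0,h)+U_c(0,h)c$. Therefore $u^i(x,h)\le u^i(0,h)+U_c(0,h)x$, and $y_i=U_c(0,h)$. ∎

*Proof of Corollary 3.5.* Since $m=1$, (5.14) gives $u_x(0+,h)=\infty$. The function $b(h)=u_x(x_{\rm lavs}(h),0)$ is continuous and decreases strictly to zero. Let $v(y,h)=\sup_x(u(x,h)-xy)$. For fixed $h$, both $v$ and $yv_y$ are bounded. For $y\ge b(h)$, the HJB equation reads
$$\tfrac{\kappa^2}2y^2v_{yy}+(\rho-r)yv_y-\rho v+V(y,h)=0.$$
Multiplying by $y^{-1-r_1}$ and integrating to infinity gives
$$yv_y-r_2v=\frac{2y^{r_1}}{\kappa^2}\int_y^\infty s^{-1-r_1}V(s,h)\,ds.\tag{5.15}$$
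For $y<b(h)$, the values of $v$ and $v_y$ at $(y,h)$ equal those at $(y,b^{-1}(y))$. So (5.15) holds for all $y>0$ if $h$ is replaced by $h\vee b^{-1}(y)$ on the right. Multiplying by $y^{-1-r_2}$ and integrating from zero proves (3.5).

Next, differentiate (5.15) in $h$ for $y>b(h)$, and let $y\downarrow b(h)$. Both $v_h=u_h$ and $v_{yh}=u_{xh}/u_{xx}$ tend to zero, by Proposition 3.2(c). Hence
$$\int_{b(h)}^\infty s^{-1-r_1}V_h(s,h)\,ds=0.$$
On the three intervals separated by $e^{-(1-\lambda)\beta h}$ and $e^{\lambda\beta h}$, the function $V_h$ equals, in order,
$$(1-\lambda)e^{-(1-\lambda)\beta h}-s,\qquad-\lambda s,\qquad-\lambda e^{\lambda\beta h}.$$
Integration gives (3.4). We have $\theta<1-\lambda$ by (3.1). The root is unique because the left side of (3.4) is strictly decreasing on $(0,1)$. ∎

## Appendix A. The Dynamic Programming Principle

This appendix uses only Lemma 5.2 and its proof. For every plan and every bounded stopping time $\tau$,
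$$J\le\mathbb E\Big[\int_0^\tau e^{-\rho t}U(c_t,H_t)dt+e^{-\rho\tau}w^{I_\tau}(X_\tau,H_\tau)\Big]\le w^i(x,h).\tag{A.1}$$

The first inequality is the usual conditioning argument; see Claisse et al. [3]. Given $\mathcal F_\tau$, the shifted noises are a Brownian motion and an independent chain started at $I_\tau$. Represent the controls as functionals of the canonical path, and freeze that path up to $\tau$. For almost every frozen path, the shifted controls form a plan from $(X_\tau,H_\tau,I_\tau)$. Its expected utility is at most $w^{I_\tau}(X_\tau,H_\tau)$.

For the second inequality, fix $\varepsilon>0$. By continuity, we can partition $\mathbb R_+^2$ into countably many Borel sets, each with a point $(x_n,h_n)$ such that, throughout the set,
$$x_n\le x,\qquad h_n\ge h,\qquad w^j(x_n,h_n)\ge w^j(x,h)-\varepsilon\quad\text{for all }j.$$
If $(X_\tau,H_\tau)$ lies in the $n$th set, continue with an $\varepsilon$-optimal plan from $(x_n,h_n,I_\tau)$. Invest the surplus $X_\tau-x_n$ at the exposures $p^0_j$. As in Lemma 5.2, the two accounts together form a plan. Its utility is at least the middle term of (A.1) minus $2\varepsilon$, which proves the inequality.

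Finally, stop in (A.1) no later than the first jump of $I$. Before that jump, a plan coincides with a $W$-adapted plan for the market frozen in regime $i$, and every such frozen plan can be used. Raising $H$ at the jump cannot increase the middle term of (A.1). Integrating out the independent exponential jump time gives
$$w^i(x,h)=\sup\mathbb E\Big[\int_0^\tau e^{-\rho_it}\big(U(c_t,H_t)+S^i(X_t,H_t)\big)dt+e^{-\rho_i\tau}w^i(X_\tau,H_\tau)\Big].\tag{A.2}$$
The supremum is over frozen plans, and $\tau$ is any bounded stopping time of $W$, which may depend on the plan.

## References

1. Arun, T.: The Merton problem with a drawdown constraint on consumption. Preprint, arXiv:1210.5205 (2012)
2. Chen, X., Qian, S.: Regularity of concave singular control value functions. Preprint, arXiv:2609.23028 (2026)
3. Claisse, J., Talay, D., Tan, X.: A pseudo-Markov property for controlled diffusion processes. SIAM Journal on Control and Optimization **54**, 1017–1029 (2016)
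4. Cvitanić, J., Karatzas, I.: Convex duality in constrained portfolio optimization. The Annals of Applied Probability **2**, 767–818 (1992)
5. Deng, S., Li, X., Pham, H., Yu, X.: Optimal consumption with reference to past spending maximum. Finance and Stochastics **26**, 217–266 (2022)
6. Dybvig, P. H.: Dusenberry's ratcheting of consumption: optimal dynamic consumption and investment given intolerance for any decline in standard of living. The Review of Economic Studies **62**, 287–313 (1995)
7. Guasoni, P., Huberman, G., Ren, D.: Shortfall aversion. Mathematical Finance **30**, 869–920 (2020)
8. Jeon, J.: Optimal consumption and portfolio choice with two adjustable spending standards. Preprint, arXiv:2612.19698 (2026)
9. Kim, J., Wong, H. Y.: Duality of shortfall aversion. Preprint, arXiv:2610.32350 (2026)
10. Korevaar, N. J.: Convex solutions to nonlinear elliptic and parabolic boundary value problems. Indiana University Mathematics Journal **32**, 603–614 (1983)
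11. Li, X., Yu, X., Zhang, Q.: Optimal consumption with loss aversion and reference to past spending maximum. SIAM Journal on Financial Mathematics **15**, 121–160 (2024)
12. Liang, Z., Luo, X., Yuan, F.: Consumption-investment decisions with endogenous reference point and drawdown constraint. Preprint, arXiv:2204.00530 (2022)
13. Merton, R. C.: Optimum consumption and portfolio rules in a continuous-time model. Journal of Economic Theory **3**, 373–413 (1971)
14. Protter, P. E.: Stochastic Integration and Differential Equations, 2nd edn. Springer (2004)
15. Tanana, A.: Utility maximization with ratchet and drawdown constraints on consumption in incomplete semimartingale markets. Preprint, arXiv:2108.00337 (2021)
16. Zariphopoulou, T.: Consumption-investment models with constraints. SIAM Journal on Control and Optimization **32**, 59–85 (1994)
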